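# Breaking the Communication-Privacy-Accuracy Tradeoff without the Berry–Esseen Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider users who send ternary compressed vectors to an untrusted server. The main theorem of Jin, Su, Zhong, Zhang, Quek and Dai places the $f$-differential privacy curve of this compressor within an explicit error of a Gaussian curve. Its proof rests on the central limit theorem for $f$-DP, and hence on the Berry–Esseen theorem with constant $0.56$. We give a short elementary proof of the same statement, with the same constants, that uses neither result. It writes the Bayes risk as an average over one Cauchy random variable and reduces the theorem to a first-moment bound that does not involve the dimension. The same bound shows that the error is at most $1/(2k)$, where $k$ is the expected number of transmitted coordinates.

## 1 Introduction

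In federated data analytics, a user's message should be short, private and accurate. Jin et al. [1] showed that the randomness spent on shortening a message can also supply its privacy. For their ternary compressor in high dimension, privacy and mean square error (MSE) are governed by one parameter, while the communication cost is set by another.

The result behind this conclusion, which we take as the main theorem of [1], is its Theorem 5: a two-sided Gaussian approximation to the privacy curve. The proof in [1] finds the scalar curve by the Neyman–Pearson lemma, passes to vectors by composition, and invokes the central limit theorem of Dong, Roth and Su [2]. That theorem is deduced from the Berry–Esseen inequality, whose constant $0.56$ is a substantial result in its own right [3].

**Our contributions.** We prove the main theorem at full strength without any of these steps (Theorem 2). The proof consists of Lemma 1 and Appendix B.2. Its tools are the Cauchy characteristic function, a geometric Fourier series and Hölder's inequality. It needs no smoothing inequality, truncation or computer calculation. One further line improves the error from order $d^{-1/2}$ to order $d^{-1}$ in the dimension $d$.

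Separately, we recover the three tight scalar guarantees of [1] from one classical monotonicity argument (Theorem 1). The main theorem does not depend on them.

## 2 Related Work

Quantitative Gaussian approximations in $f$-DP usually come from a Berry–Esseen theorem. This is the route of [1, 2], of later work on the ternary compressor [4], and of the recent adaptive result [5]. We know of no earlier proof of the main theorem that avoids it.

The closest refinement is in [2, Section 3]. It gives an $O(1/d)$ error for the $d$-fold composition of $(\mu/\sqrt d)$-DP mechanisms, with a constant depending on $\mu$. This corresponds to the compressor without sparsification. Our bound is explicit and holds at every privacy level and sparsity. Ghazi and Issa [6] study the same ternary pair of distributions, and obtain an exact composition formula and a Gaussian limit. Our reduction to extreme inputs is an explicit instance of the simulation idea used there and by Kairouz, Oh and Viswanath [7].

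Another line of work describes privacy by transforms, using characteristic functions [8] or Rényi divergences of complex order [9]. The ingredients of our Lemma 1 are also known. Hellinger transforms and the duality between testing curves and Bayes risks are classical [10], and the Cauchy representation of a minimum is used for the intersection kernel in [11]. The argument for Theorem 1 is the standard one for monotone likelihood ratios [12]. What we add is the comparison in Appendix B.2.

## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

Fix $B\ge A>c>0$. A user holds $x\in[-c,c]^d$. Privacy is local, so any two inputs are neighbors.

**Definition 1 (Ternary compressor [1]).** Independently for each coordinate $j$, the compressor outputs $1$, $0$ or $-1$ with respective probabilities
$$\frac{A+x_j}{2B},\qquad 1-\frac AB,\qquad \frac{A-x_j}{2B}.$$

We write $P_x$ for the law of a mechanism's output on input $x$, and set
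$$p=\frac{A+c}{2B},\quad q=\frac{A-c}{2B},\quad r=p+q=\frac AB,\quad m=p-q=\frac cB,\quad v=r-m^2 .$$
Thus $0<m<r\le1$. The scalar output $Z$ on input $c$ is nonzero with probability $r$, and has mean $m$ and variance $v$.

### 3.2 $f$-Differential Privacy

A test $0\le\phi\le1$ of $P$ against $Q$ has errors $\alpha_\phi=\mathbb E_P\phi$ and $\beta_\phi=1-\mathbb E_Q\phi$.

**Definition 2 ([2]).** The tradeoff function of $(P,Q)$ is $T(P,Q)(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\}$ for $\alpha\in[0,1]$. A mechanism is $f$-DP if $T(P_x,P_{x'})\ge f$ for all inputs $x,x'$.

We call the guarantee *tight* if $f=\min_{x,x'}T(P_x,P_{x'})$ pointwise. Every tradeoff function is convex, continuous and nonincreasing [2, Proposition 2.2]. The Gaussian curve is
$$G_\mu(\alpha)=T\big(N(0,1),N(\mu,1)\big)(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big).$$

## 4 Tight $f$-DP Analysis in the Scalar Case

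We begin with the three scalar mechanisms of [1]. Let $X$ and $Y$ be the outputs on the largest and smallest input, respectively.

| Mechanism | Input | Output |
|---|---|---|
| Binomial noise, $0<\omega<1$ | $x\in\{0,\dots,l\}$ | $x+\mathrm{Binom}(M,\omega)$ |
| Binomial mechanism | $\omega\in[\omega_{\min},\omega_{\max}]$ | $\mathrm{Binom}(M,\omega)$ |
| Ternary compressor, $d=1$ | $x\in[-c,c]$ | as in Definition 1 |

**Theorem 1 (the guarantees in [1, Theorems 1–3]).** *Each mechanism has the tight guarantee $\min\{\beta^+,\beta^-\}$, where*
$$\begin{aligned}
\beta^+(\alpha)&=\Pr(Y\ge k)-\frac{\Pr(Y=k)}{\Pr(X=k)}\big(\alpha-\Pr(X<k)\big),&&\Pr(X<k)\le\alpha\le\Pr(X\le k),\\
\beta^-(\alpha)&=\Pr(X\le k)-\frac{\Pr(X=k)}{\Pr(Y=k)}\big(\alpha-\Pr(Y>k)\big),&&\Pr(Y>k)\le\alpha\le\Pr(Y\ge k),
\end{aligned}$$
*and $k$ ranges over the integers for which the denominator is positive. The two curves agree for binomial noise if $\omega=1/2$, and for the binomial mechanism if $\omega_{\min}+\omega_{\max}=1$. For the ternary compressor both equal*
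$$f_1(\alpha)=\begin{cases}1-(p/q)\alpha,&0\le\alpha\le q,\\ 1-m-\alpha,&q\le\alpha\le1-p,\\ (q/p)(1-\alpha),&1-p\le\alpha\le1.\end{cases}$$

**Remark 1.** Theorem 1 of [1] also asserts that $\omega=1/2$ maximizes both curves for binomial noise. We omit this side claim because it fails in general. For $M=2$, $l=1$ and $\alpha=1/4$, both curves equal $1/4$ when $\omega=1/2$, and $11/36$ when $\omega=1/3$.

## 5 The Ternary Compressor in the Vector Case

Let $\mathbf c=(c,\dots,c)$ and $f_d=T(P_{\mathbf c},P_{-\mathbf c})$. In our notation, the parameters of [1, Theorem 5] are
$$\mu=\frac{2\sqrt d\,c}{\sqrt{AB-c^2}}=2m\sqrt{\frac dv},\qquad \gamma=\frac{0.56\,\rho}{v^{3/2}\sqrt d},$$
where $\rho=\mathbb E|Z-m|^3=q(1+m)^3+p(1-m)^3+(1-r)m^3$.

**Theorem 2 (Main theorem).** *For all $d\ge1$ and $B\ge A>c>0$, the ternary compressor has the tight guarantee $f_d$. Moreover,*
$$G_\mu(\alpha+\eta)-\eta\ \le\ f_d(\alpha)\ \le\ G_\mu(\alpha-\eta)+\eta \tag{1}$$
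*holds both for $\eta=\gamma$ and for $\eta=1/(2rd)$. The left inequality is asserted for $0\le\alpha\le1-\eta$, and the right for $\eta\le\alpha\le1$.*

The case $\eta=\gamma$ is Theorem 5 of [1].

**Remark 2 (Why the proof is short).** The Hellinger transforms of the ternary and Gaussian pairs have the form $e^{-d/a}$ and $e^{-d/b}$, apart from a small contribution where the ternary factor is negative. Here $a$ and $b$ are functions of one Cauchy variable and do not depend on $d$. They can be very large, but their means differ by at most $1/2$, and a one-sided pointwise bound then gives $\mathbb E|a-b|\le 1/r+1/2$. Both values of $\eta$ follow by looking at the derivative of $y\mapsto e^{-d/y}$.

**Discussion.** We recall how [1] deduces the tradeoff. Multiplying the output by $B$ gives an unbiased estimate of $x$ with MSE $ABd-\|x\|_2^2$. Let $c=C/\sqrt d$, and prescribe $\mu>0$ and $r\in(0,1]$ with $(1-r)\mu^2<4dr$. The equations $AB=c^2(1+4d/\mu^2)$ and $A/B=r$ then determine admissible parameters. The MSE is
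$$C^2(1+4d/\mu^2)-\|x\|_2^2,$$
whatever the sparsity $r$.

Theorem 2 adds that the error in the privacy curve is controlled by $rd$ alone, the expected number of transmitted coordinates. For example, if $d=250$ and $r=0.2$, then $1/(2rd)=0.01$, whereas $\gamma>0.056$ by (8) below.

## 6 Limitation

The simplification concerns the complete argument. If the central limit theorem of [2] is granted, the derivation in [1] is a short substitution. That theorem also covers general compositions, while our proof uses the form of the ternary pair. As in [1], the bound (1) is additive and does not assert exact $G_\mu$-DP. We do not revisit the two auxiliary results of [1] on conversion from pure DP and on the Poisson binomial mechanism.

## 7 Conclusion

The Gaussian approximation for the ternary compressor follows from a single first-moment estimate. This removes the Berry–Esseen theorem from the proof and gives an error inversely proportional to the expected number of transmitted coordinates.

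# Supplementary Material

## A Comparing Two Generic Tradeoff Functions

Let $\tau$ have the Cauchy density $1/(\pi(1+\tau^2))$, so that $\mathbb Ee^{it\tau}=e^{-|t|}$. Put $s=(1+i\tau)/2$. The *Hellinger transform* of a pair of positive densities or mass functions $(P,Q)$ is the random variable $H=\int P^sQ^{1-s}$. It is multiplicative over independent coordinates.

**Lemma 1.** *Let two such pairs have tradeoff functions $T,T'$ and transforms $H,H'$. If $\frac12\mathbb E|H-H'|\le\eta$, then*
$$T'(\alpha+\eta)-\eta\le T(\alpha)\le T'(\alpha-\eta)+\eta,$$
*each inequality holding whenever its arguments lie in $[0,1]$.*

*Proof.* For $0<\lambda<1$, minimizing over $\phi$ pointwise gives the Bayes risk
$$R(\lambda)=\min_\phi\{\lambda\alpha_\phi+(1-\lambda)\beta_\phi\}=\int\min\{\lambda P,(1-\lambda)Q\}.$$
For $y,z>0$ we have
$$\min\{y,z\}=\sqrt{yz}\,e^{-|\log(y/z)|/2}=\mathbb E[y^sz^{1-s}].$$
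Since $\int\sqrt{PQ}\le1$, Fubini's theorem gives $R(\lambda)=\mathbb E[\lambda^s(1-\lambda)^{1-s}H]$. The factor in front of $H$ has modulus at most $1/2$, so the risks of the two pairs satisfy $|R-R'|\le\eta$.

Being convex, continuous and nonincreasing, $T$ is the supremum of the lines of negative slope below it. The highest such line with slope $-\lambda/(1-\lambda)$ has intercept $R(\lambda)/(1-\lambda)$. Hence
$$T(\alpha)=\sup_\lambda\frac{R(\lambda)-\lambda\alpha}{1-\lambda}\ \ge\ \sup_\lambda\frac{R'(\lambda)-\lambda(\alpha+\eta)}{1-\lambda}-\eta=T'(\alpha+\eta)-\eta .$$
Exchanging the pairs gives the other inequality. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

For inputs $x\ge x'$, the ratio $P_{x'}(k)/P_x(k)\in[0,\infty]$ is nonincreasing in $k$ on the union of the supports:

- For binomial noise it is $\infty$ below the support of $P_x$ and $0$ above that of $P_{x'}$. In between, it is a product of $x-x'$ consecutive terms of the decreasing sequence $\frac{\omega(M-j)}{(1-\omega)(j+1)}$, starting at $j=k-x$.
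- For the binomial mechanism with $\omega\ge\omega'$ it is proportional to $\big(\frac{\omega'(1-\omega)}{\omega(1-\omega')}\big)^k$. The cases $\omega'=0$ and $\omega=1$ are immediate.
- For the ternary compressor its values are $\frac{A-x'}{A-x}\ge1\ge\frac{A+x'}{A+x}$.

Given $\alpha$, choose $k$ with $P_x(k)>0$ and a test $\phi$ equal to $1$ below $k$ and $0$ above $k$, with $\mathbb E_{P_x}\phi=\alpha$. Let $t=P_{x'}(k)/P_x(k)$. Every test $\phi'$ satisfies $(\phi-\phi')(P_{x'}-tP_x)\ge0$ pointwise. Summing shows that $\phi$ is optimal at level $\alpha$. For the extreme pair $(X,Y)$, the type II error of this optimal test is the stated $\beta^+(\alpha)$.

Next, $P_{x'}-P_x$ sums to zero and changes sign at most once, from positive to negative. Its partial sums are therefore nonnegative, so the mean of any nonincreasing test is nonincreasing in the input. Keep $\phi$ fixed, raise $x$ to the largest input, and lower $x'$ to the smallest. Neither error increases, which proves $\beta^+\le T(P_x,P_{x'})$.

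Reversing the order of both inputs and outputs gives $\beta^-$ for $x\le x'$. In the three symmetric cases, a reflection of the output exchanges the laws of $X$ and $Y$, so $\beta^+=\beta^-$. Substituting $k=-1,0,1$ gives $f_1$. ∎

### B.2 Proof of Theorem 2

**Step 1: The extreme inputs are the worst.** Given $x,x'$, process the output coordinates independently. In coordinate $j$, keep a zero, and replace $y=\pm1$ by a random sign with mean
$$\frac{x_j+x_j'}{2A}+y\,\frac{x_j-x_j'}{2c}.$$
This is possible because its modulus is at most $\max\{|x_j|,|x_j'|\}/c\le1$.

On input $\pm c$, a nonzero output has conditional mean $\pm c/A$. After processing, that mean is $x_j/A$ or $x'_j/A$, respectively. The map thus sends $(P_{\mathbf c},P_{-\mathbf c})$ to $(P_x,P_{x'})$. Any test for the latter pair yields a test for the former with the same errors, so $T(P_x,P_{x'})\ge f_d$.

**Step 2: The two transforms.** Put $\kappa=1/(1+\tau^2)$, so that $0<\kappa\le1$ and $\mathbb E\kappa=1/2$. The pair $(N(0,1),N(\mu,1))$ has transform
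$$e^{-\mu^2s(1-s)/2}=e^{-d/b},\qquad\text{where}\quad b=\frac{2v\kappa}{m^2},\quad \mathbb Eb=\frac r{m^2}-1. \tag{2}$$
Put $\theta=\frac\tau2\log\frac pq$. The pair $(P_{\mathbf c},P_{-\mathbf c})$ has transform $h^d$, where
$$h=1-u,\qquad u=r-2\sqrt{pq}\cos\theta=|p^s-q^s|^2\in(0,2r].$$
By Lemma 1, it suffices to prove
$$\Delta:=\tfrac12\,\mathbb E|h^d-e^{-d/b}|\le\min\Big\{\gamma,\frac1{2rd}\Big\}.$$

For integers $n$ we have $\mathbb Ee^{in\theta}=(q/p)^{|n|/2}$. Summing a geometric series gives the Poisson kernel
$$\sum_{n\in\mathbb Z}(q/p)^{|n|/2}e^{in\theta}=\frac mu .$$
Comparing Fourier coefficients shows that $\theta$ modulo $2\pi$ has density $m/(2\pi u)$. Taking expectations in the series gives
$$\mathbb E\frac1u=\frac1m\sum_{n\in\mathbb Z}(q/p)^{|n|}=\frac r{m^2}. \tag{3}$$

**Step 3: The first-moment bound.** Define $a=-1/\log h$ if $h>0$, and $a=0$ otherwise. Then
$$\frac1u-1\le a\le\frac1u-\frac12. \tag{4}$$
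For $1\le u\le2$ this is clear. For $u<1$, take reciprocals in
$$\frac{2u}{2-u}=\sum_{n\ge1}\frac{u^n}{2^{n-1}}\ \le\ \sum_{n\ge1}\frac{u^n}{n}\ \le\ \sum_{n\ge1}u^n=\frac u{1-u}.$$
By (2), (3) and (4), $\mathbb E(a-b)\le1/2$.

For a pointwise bound in the other direction, note that
$$u=\Big|s\int_q^pt^{s-1}\,dt\Big|^2\le\frac{(\sqrt p-\sqrt q)^2}{\kappa}=\frac{m^2}{\kappa\,(r+2\sqrt{pq})}.$$
Since $2\sqrt{pq}\ge4pq/r=r-m^2/r$, it follows that
$$a\ge\frac1u-1\ge\kappa\Big(\frac{2r}{m^2}-\frac1r\Big)-1=b-w,\qquad w:=1-2\kappa+\frac\kappa r.$$
Here $w\ge1-\kappa\ge0$ and $\mathbb Ew=1/(2r)$. Therefore $|a-b|\le a-b+2w$, and
$$\mathbb E|a-b|\le\frac1r+\frac12. \tag{5}$$

**Step 4: Negative values of $h$.** Write $h_\pm=\max\{\pm h,0\}$. If $r\le1/2$, then $h_-=0$. In general, $h(\theta)+h(\theta+\pi)=2(1-r)\ge0$, so $h_-(\theta)\le h_+(\theta+\pi)$. The function $\psi(y)=y^d/(1+y)$ increases on $[0,1]$. Using the density from Step 2,
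$$\mathbb Eh_-^d=\frac m{2\pi}\int_0^{2\pi}\psi(h_-)\,d\theta\le\frac m{2\pi}\int_0^{2\pi}\psi(h_+)\,d\theta=\mathbb E[u\,\psi(h_+)]\le\frac1{2ed}. \tag{6}$$
For the last inequality, when $h>0$, (4) gives $u\psi(h)=h^d\frac{u}{2-u}\le\frac{e^{-d/a}}{2a}\le\frac1{2ed}$.

**Step 5: Conclusion.** Let $F(y)=e^{-d/y}$ with $F(0)=0$. Then $h_+^d=F(a)$, so
$$\Delta\le\tfrac12\,\mathbb E|F(a)-F(b)|+\tfrac12\,\mathbb Eh_-^d .$$
The substitution $t=d/y$ gives
$$\sup_{y>0}F'(y)=\frac1d\sup_{t>0}t^2e^{-t}=\frac4{e^2d},\qquad \int_0^\infty F'(y)^2\,dy=\frac1d\int_0^\infty t^2e^{-2t}\,dt=\frac1{4d}.$$
The first identity, with (5) and (6), proves the new bound:
$$\Delta\le\frac2{e^2d}\Big(\frac1r+\frac12\Big)+\frac1{4ed}\le\Big(\frac3{e^2}+\frac1{4e}\Big)\frac1{rd}<\frac1{2rd}.$$
The second identity and Cauchy–Schwarz give $|F(a)-F(b)|\le\sqrt{|a-b|/(4d)}$. By Jensen's inequality, (5) and Step 4,
$$\sqrt d\,\Delta\le\frac14\sqrt{\frac1r+\frac12}+\frac{\mathbf 1\{r>1/2\}}{4e}. \tag{7}$$

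It remains to compare (7) with $\sqrt d\,\gamma=0.56L$, where $L=\rho/v^{3/2}$. Jensen's inequality gives $L\ge1$. Hölder's inequality gives $v=\mathbb E[Z(Z-m)]\le r^{2/3}\rho^{1/3}$. Since $v\ge r(1-r)$,
$$L^2\ge\frac{v^3}{r^4}\ge\frac{(1-r)^3}{r}\ge\frac1r-3. \tag{8}$$

- If $r>1/2$, the right side of (7) is at most $\frac14\sqrt{5/2}+\frac1{4e}<0.49\le0.49L$.
- If $r\le1/2$, it is at most $\frac14\sqrt{L^2+7/2}\le\frac14\sqrt{9/2}\,L<0.54L$.

In both cases $\Delta\le\gamma$, and Lemma 1 gives (1). ∎
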